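\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\E{\mathbb{E}}
\def\sS{\mathcal{S}}\def\sN{\mathcal{N}}\def\sO{\mathcal{O}}
\def\sA{\mathcal{A}}\def\sX{\mathcal{X}}\def\sH{\mathcal{H}}
\def\sZ{\mathcal{Z}}\def\sK{\mathcal{K}}
\def\Viol{\mathsf{Viol}}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Ber}{Ber}
\DeclareMathOperator{\kl}{kl}

\title{\textbf{Binomial Thinning and the Exact Price of Distributional Robustness in Submodular Multi-Task Subset Selection}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In this work, we determine which distributions of task utilities can be attained in polynomial time when one set of $K$ elements must serve many monotone submodular tasks. We measure utility in units of the largest marginal return, and we \emph{thin} a solution by erasing each unit of its utility independently with probability $1/e+\epsilon$. We give a polynomial-time algorithm that outputs a list of feasible sets such that the thinning of every feasible set is dominated, in the increasing concave order, by a single member of the list. The number of tasks is unrestricted. We then show that an erasure probability below $1/e$ is NP-hard to attain, for every prescribed integer distribution of utilities. Hence one list is optimal for localized distributional robustness under all statistical distances that obey data processing, at all radii and regularization strengths. As the optimum grows, the best approximation ratio over a ball tends to $(1-\sigma)(1-1/e)$, where $\sigma$ is the largest mass that the ball can place on a vanishingly rare event. The proof rests on a distributional form of the correlation gap, obtained by adding mixed-integer rounding cuts to the standard submodular relaxation.
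\end{abstract}

\section{Introduction}
Submodular functions model diminishing returns in sensor placement, data summarization and many other selection problems. For one monotone submodular function $f$ on a ground set $\sN$, the problem
\begin{equation}\label{eq:single}
\max_{\sS\subseteq\sN} f(\sS)\quad\text{s.t. }|\sS|\le K
\end{equation}
is settled. The greedy algorithm attains a fraction $1-1/e$ of the optimum \cite{NWF}, and attaining a larger fraction is NP-hard \cite{Feige}.

Much less is known when the same set must serve $n$ tasks $f_1,\dots,f_n$. Maximizing their average is an instance of \eqref{eq:single}, but it may abandon some tasks. Maximizing their minimum is inapproximable \cite{Krause}. Kaya and Hashemi \cite{KH} interpolate between these extremes by means of a reference distribution $Q$ on the tasks and a statistical distance $D$. They propose the \emph{hard-constrained} formulation
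\begin{equation}\label{eq:ball}
\max_{|\sS|\le K}\ \min_{P:\,D(P\|Q)\le R}\ \sum_{i=1}^n P_if_i(\sS)
\end{equation}
and the \emph{regularized} formulation
\begin{equation}\label{eq:reg}
\max_{|\sS|\le K}\ \min_{P}\ \sum_{i=1}^n P_if_i(\sS)+\lambda D(P\|Q),
\end{equation}
and they ask which distances lead to good algorithms and guarantees. For relative entropy, they write the objective of \eqref{eq:reg} as $-\lambda\log(1-h(\sS))$ with $h<1$ submodular. However, a $(1-1/e)$-approximation of $h$ never certifies a value above $\lambda$, no matter how large the optimum is. They give no approximation guarantee for \eqref{eq:ball}.

\subsection{Contribution}
We answer their question for all distances that obey data processing. The \emph{profile} of a set $\sS$ is the random variable $f_I(\sS)$ with $I\sim Q$. We scale all tasks by a common factor so that marginal returns are at most $1$. Our main result, Theorem~\ref{thm:main}, computes a list of feasible sets with the following property. For every feasible $\sO$, some $\sS$ in the list satisfies
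\begin{equation}\label{eq:headline}
f_I(\sS)\ \succeq\ \Bin\big(\lfloor f_I(\sO)\rfloor,\ 1-1/e-\epsilon\big),
\end{equation}
where $\succeq$ is the increasing concave order. Theorem~\ref{thm:hard} gives the converse for each integer profile separately. Both theorems allow a budget $\beta K$, with $1-e^{-\beta}$ in place of $1-1/e$.

The list does not depend on $D$, $R$ or $\lambda$, yet it attains the optimal approximation curves of \eqref{eq:ball} and \eqref{eq:reg} (Corollary~\ref{cor:curve}). For \eqref{eq:ball}, Theorem~\ref{thm:limit} gives the limit of the optimal ratio as the optimum grows:
\begin{center}
\begin{tabular}{ll}\toprule
Distance & Limiting optimal ratio\\\midrule
Relative entropy, $\chi^2$, $\max_i|P_i/Q_i-1|$ & $1-1/e$\\
$L^1$ metric, $R\le2$ & $(1-R/2)(1-1/e)$\\
Reverse relative entropy & $e^{-R}(1-1/e)$\\
Squared Hellinger $1-\sum_i\sqrt{P_iQ_i}$, $R\le 1$ & $(1-R)^2(1-1/e)$\\\bottomrule
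\end{tabular}
\end{center}

The results have three limitations. First, the characterization is exact for integer profiles. For other profiles the floor in \eqref{eq:headline} discards less than one marginal return per task, which does not affect the table. Second, the running time is polynomial in the common denominator of $Q$, as suits an empirical distribution. Third, its exponent grows rapidly with $1/\epsilon$. For one fixed sum of concave utilities, Theorem~\ref{thm:matroid} removes the last two limitations and allows any matroid constraint.

\subsection{Related Works and Significance}
\textbf{Robust submodular optimization.} For the worst task, Krause et al.\ \cite{Krause} match the optimum with a logarithmically larger budget. Without extra budget, the ratio $1-1/e-\epsilon$ is known for constant $n$ \cite{CVZ} and for $n$ sufficiently small compared with $K$ \cite{Udwani,SM}. It is also known when the optimum is at least $4\epsilon^{-2}\log(2n)$ \cite{SM}. Our guarantee assumes no relation among $n$, $K$ and the optimum. From these works we borrow the idea of selecting elements with large marginal returns before rounding.

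\textbf{Distributionally robust and risk-averse optimization.} Staib et al.\ \cite{Staib} obtain the ratio $1-1/e$ for $\chi^2$ balls, and Wilder \cite{Wilder} obtains it for the conditional value at risk. These guarantees concern a distribution over sets. For a single set, the latter objective has no multiplicative approximation in general \cite{Maehara}. We identify what a single set can guarantee. Lists that serve many objectives have been studied for norm minimization \cite{CS,GMS}. Our Lemma~\ref{lem:net} is an analogue of their enumeration, with the smallest coordinates in place of the largest.

\textbf{Correlation gaps.} Calinescu et al.\ \cite{CCPV07} use Poisson clocks and inequality \eqref{eq:W} below to bound the \emph{mean} of a submodular function under independent sampling. Husi\'c et al.\ \cite{Husic} refine this analysis for matroid ranks. Karger \cite{Karger} compares the rank of a random sample with a binomial variable, for matroids with many disjoint bases. Barman et al.\ \cite{BFF} obtain tight Poisson bounds for concave functions of counting functions. Theorem~\ref{thm:poisson} bounds the whole distribution for general monotone submodular functions. We find violated constraints by failed rounding, a method that goes back to \cite{Carr} and was applied to submodular relaxations in \cite{GL,BNW}.

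\section{Preliminaries and Background}
We write $[n]=\{1,\dots,n\}$, $a_+=\max\{a,0\}$ and $\Delta_f(e\mid\sA)=f(\sA\cup\{e\})-f(\sA)$. Logarithms are natural, and $\kl(a\|b)$ is the relative entropy of $\Ber(a)$ with respect to $\Ber(b)$.

\begin{definition}[Task]
A task is a function $f:2^{\sN}\to\mathbb R$ with $f(\emptyset)=0$ such that $1\ge\Delta_f(e\mid\sA)\ge\Delta_f(e\mid\sA')\ge0$ for all $e\in\sN$ and $\sA\subseteq\sA'\subseteq\sN$.
\end{definition}

Tasks are given by value oracles with rational answers of polynomial bit length, and $1\le K\le|\sN|$. We take $I$ uniform on $[n]$. A rational $Q$ of full support reduces to this case by repeating tasks, which leaves the law of every profile unchanged. We will use the standard fact that a nondecreasing concave function of a task is monotone submodular.

\begin{definition}[Increasing concave order]
Let $X$ and $Y$ be nonnegative random variables with finitely many values. We write $X\succeq Y$ if $\E\phi(X)\ge\E\phi(Y)$ for every nondecreasing concave $\phi$.
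\end{definition}

It suffices to test $\phi=\min\{\cdot,k\}$ for $k\ge0$. If $Y$ is integer-valued, integer $k$ suffice, since $\E\min\{X,k\}$ is concave in $k$ and $\E\min\{Y,k\}$ is linear between integers.

\begin{definition}[Binomial thinning]
Let $z=m+s$ with $m\in\mathbb Z_{\ge0}$ and $s\in[0,1)$. Then $\Bin(z,p)$ is the sum of $m$ variables $\Ber(p)$ and one variable $\Ber(sp)$, all independent. For random $z$ the definition applies conditionally on $z$. We put $\tau_k(z,p)=\E\min\{\Bin(z,p),k\}$.
\end{definition}

The variable $\Bin(z,p)$ has mean $zp$ and is stochastically nondecreasing in $z$ and in $p$.

\begin{lemma}\label{lem:thin}
\textbf{(i)} The map $z\mapsto\E\phi(\Bin(z,p))$ is nondecreasing and concave whenever $\phi$ is. Hence $X\succeq Y$ implies $\Bin(X,p)\succeq\Bin(Y,p)$.
\textbf{(ii)} If $V$ is integer-valued and $\gamma\in[0,1]$, then $\Bin(\gamma V,p)\succeq\Bin(V,\gamma p)$.
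\textbf{(iii)} For every integer $k$, we have $\partial_p\tau_k(z,p)\le z\Pr[\Bin((z-1)_+,p)<k]$. If $k\ge1$, we also have $\partial_p\tau_k(z,p)\ge z(1-p)^{\lfloor z\rfloor}$.
\end{lemma}
\begin{proof}
\textbf{(i)} On $[m,m+1]$ the map is linear with slope $p\,\E[\phi(B+1)-\phi(B)]$, where $B=\Bin(m,p)$. This slope is nonnegative and nonincreasing in $m$.
\textbf{(ii)} Jensen's inequality gives $\gamma V\succeq\Bin(V,\gamma)$. Now apply (i).
\textbf{(iii)} Differentiating in each Bernoulli parameter gives
\[
\partial_p\tau_k(z,p)=m\Pr[\Bin((z-1)_+,p)<k]+s\Pr[\Bin(m,p)<k].
\]
The first probability is at least the second, because $(z-1)_+\le m$. The second is at least $(1-p)^m$ when $k\ge1$.
\end{proof}

We rely on two results from the literature.

\begin{theorem}[Ellipsoid method {\cite[Ch.~6]{GLS}}]\label{thm:ell}
Let a polytope in $\mathbb R^d$ be described by rational inequalities of bit length at most $\ell$. Suppose an oracle either confirms that a given point is in the polytope or returns one of these inequalities that it violates. Then one can find a point of the polytope, or conclude that it is empty, in oracle time polynomial in $d$ and $\ell$.
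\end{theorem}

\begin{theorem}[Hardness of coverage \cite{Feige}, as stated in {\cite[Sec.~2]{KPV}}]\label{thm:feige}
Fix $c_0,\eta>0$. Given an integer $k$ and a family $\mathcal F$ of subsets of $U$, it is NP-hard to distinguish the following cases. \textsc{Yes}: some $k$ sets cover $U$. \textsc{No}: any $\ell\le c_0k$ sets cover at most a fraction $1-(1-1/k)^\ell+\eta$ of $U$.
\end{theorem}

We take $c_0$ with $e^{-c_0}\le\eta$. We may assume that $k$ is large, since instances with bounded $k$ are solved by enumeration. In the \textsc{No} case, any $\ell\ge0$ sets then cover at most a fraction $1-e^{-\ell/k}+2\eta$.

\section{Investigation of Statistical Distances through the Concave Order}
We first show that one order on profiles controls all the objectives of interest. Let $D(P\|Q)\in[0,\infty]$ be defined for distributions on any common finite set on which $Q$ has full support, with $D(Q\|Q)=0$. We assume the \emph{data processing inequality} $D(PW\|QW)\le D(P\|Q)$ for all stochastic matrices $W$ such that $QW$ has full support.

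All $f$-divergences and R\'enyi divergences qualify. So does $\max_i|P_i/Q_i-1|$, which equals $n\|P-Q\|_\infty$ for uniform $Q$. For uniform $Q$ this covers all three distances considered in \cite{KH}. Transport distances are not covered.

Let $c:[0,\infty]\to[0,\infty]$ be nondecreasing with $c(0)=0$. The \emph{robust value} of a random variable $X$ on a finite space $(\Omega,Q)$ is
\begin{equation}
\rho(X)=\inf_P\big\{\E_PX+c(D(P\|Q))\big\}.
\end{equation}
Formulation \eqref{eq:reg} maximizes $\rho(f_I(\sS))$ with $c(d)=\lambda d$. Formulation \eqref{eq:ball} does so with $c=0$ on $[0,R]$ and $c=\infty$ elsewhere. The following is a standard comparison argument.

\begin{lemma}\label{lem:dpi}
If $X\succeq Y$, then $\rho(X)\ge\rho(Y)$. In particular, $\rho(X)$ depends only on the law of $X$.
\end{lemma}
\begin{proof}
Let $X$ and $Y$ be defined on $(\Omega,Q)$ and $(\Omega',Q')$. By Strassen's theorem \cite{Strassen}, they have a coupling $(X',Y')$ with $\E[Y'\mid X']\le X'$. Define $W$ as follows. From $\omega\in\Omega$, draw $y$ from the law of $Y'$ given $X'=X(\omega)$, and then draw $\omega'$ from $Q'$ given $Y=y$. Then $QW=Q'$. For every $P$, we have $\E_{PW}Y\le\E_PX$ and $D(PW\|Q')\le D(P\|Q)$.
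\end{proof}

\section{Binomial Thinning of Task Profiles}
\subsection{A Distributional Correlation Gap}
Consider one task $f$, a vector $x\in[0,1]^{\sN}$ and a target $z\ge0$. For $\sA\subseteq\sN$, write $f(\sA)=j+r$ with $j$ an integer and $r\in[0,1)$, and put $a_e=\Delta_f(e\mid\sA)$. We use two inequalities, both linear in $(x,z)$:
\begin{align}
\textstyle\sum_e x_ea_e&\ge z-j-r,\label{eq:W}\\
\textstyle\sum_e x_e\min\{a_e,1-r\}&\ge(1-r)(z-j).\label{eq:M}
\end{align}
The first is the classical submodular inequality. The second is obtained from it by mixed-integer rounding \cite{NW}. We call $\sA$ \emph{violated} for $(f,x,z)$ if either inequality fails.

\begin{lemma}\label{lem:valid}
If $x=\mathbf 1_{\sO}$ and $z=\lfloor f(\sO)\rfloor$, then no set is violated.
\end{lemma}
\begin{proof}
We have $\sum_{e\in\sO}a_e\ge f(\sA\cup\sO)-f(\sA)\ge z-j-r$, which is \eqref{eq:W}. Let $\ell$ be the number of $e\in\sO$ with $a_e\ge1-r$. If $\ell\ge z-j$, then \eqref{eq:M} holds. Otherwise $z-j-\ell\ge1$ by integrality. Since all $a_e\le1$, the values $a_e$ of the other elements of $\sO$ sum to at least $z-j-\ell-r\ge(1-r)(z-j-\ell)$. Adding $\ell(1-r)$ gives \eqref{eq:M}.
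\end{proof}

Give each element $e$ an independent exponential clock of rate $x_e$. Let $\sX_t$ be the set of elements whose clocks have rung by time $t$.

\begin{theorem}\label{thm:poisson}
Let $T>0$, and let $\Viol$ be an event that occurs whenever some $\sX_t$ with $t\le T$ is violated for $(f,x,z)$. Then
\[
f(\sX_T)+z\mathbf 1_{\Viol}\ \succeq\ \Bin(z,1-e^{-T}).
\]
\end{theorem}
\begin{proof}
Fix an integer $k\ge1$, and let $\phi=\min\{\cdot,k\}$. Write $z=m+s$ with $m=\lfloor z\rfloor$. For $t\in[0,T]$, put $q=e^{t-T}$ and $\pi=1-q$. Define a potential $u_t$ on the nonnegative integers by
\[
u_t(j)=\begin{cases}\E\,\phi\big(j+\Bin(z-j,\pi)\big),&0\le j\le m,\\ u_t(m)+q\,\mathbf 1_{m<k},&j\ge m+1,\end{cases}
\]
and extend it linearly between integers. Let $d_j=u_t(j+1)-u_t(j)$.
\begin{enumerate}[label=\bfseries(\roman*),leftmargin=*]
\item \emph{Concavity.} We have
\[
d_j=q\Pr\big[j+\Bin((z-j-1)_+,\pi)<k\big]\quad(j\le m),\qquad d_j=0\quad(j>m).
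\]
For $j<m$, this follows by splitting off one $\Ber(\pi)$ summand from $\Bin(z-j,\pi)$. For $j\ge m$, it is the definition. The variable $j+\Bin((z-j-1)_+,\pi)$ is stochastically nondecreasing in $j$. Hence $d_0\ge d_1\ge\dots\ge0$.

\item \emph{Time derivative.} We claim that
\begin{equation}\label{eq:time}
\partial_tu_t(j)\ge-(z-j)d_j\qquad\text{for all integers }j\ge0.
\end{equation}
For $j\le m$, we have $u_t(j)=j+\tau_{k-j}(z-j,\pi)$ and $d\pi/dt=-q$, so this is Lemma~\ref{lem:thin}(iii). For $j>m$, we have $u_t(j)=\phi(m)+(s\pi+q)\mathbf 1_{m<k}$, whose derivative is $(1-s)q\mathbf 1_{m<k}\ge0$.

\item \emph{Jumps.} Let $\sA$ be a set that is not violated, with $f(\sA)=j+r$. For $a\in[0,1]$,
\[
u_t(j+r+a)-u_t(j+r)=d_{j+1}a+(d_j-d_{j+1})\min\{a,1-r\}.
\]
Both coefficients are nonnegative by (i). Therefore \eqref{eq:W} and \eqref{eq:M} give
\begin{align*}
\sum_ex_e\big[u_t(f(\sA\cup\{e\}))-u_t(f(\sA))\big]
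&\ge d_{j+1}(z-j-r)+(d_j-d_{j+1})(1-r)(z-j)\\
&=(1-r)(z-j)d_j+r(z-j-1)d_{j+1}.
\end{align*}
By \eqref{eq:time} at $j$ and $j+1$, the last expression is at least $-\partial_tu_t(f(\sA))$.

\item \emph{Stopping.} Let $t^*$ be the first time at which $\sX_t$ is violated, capped at $T$. The process $\sX_t$ is a finite Markov chain, so (iii) and Dynkin's formula give
\[
\E\,u_{t^*}(f(\sX_{t^*}))\ge u_0(0)=\tau_k(z,1-e^{-T}).
\]
Off $\Viol$, we have $t^*=T$, and $u_T(y)=\phi(\min\{y,m+1\})\le\phi(y)$. On $\Viol$, we use $u_t(y)\le\phi(y+z)$. This bound holds at integers $j\le m$ by Jensen's inequality, at larger integers because $s\pi+q\le1$, and between integers by concavity of $\phi$. Since $f(\sX_{t^*})\le f(\sX_T)$, in both cases $u_{t^*}(f(\sX_{t^*}))\le\phi(f(\sX_T)+z\mathbf 1_{\Viol})$.\qedhere
\end{enumerate}
\end{proof}

To see this as a correlation gap, let $\sO$ be any random set with marginals $x$, and let $z=\E\lfloor f(\sO)\rfloor$. By Lemma~\ref{lem:valid} and linearity, no set is violated. An independent sample $\sX$ with marginals $x$ can be coupled to contain $\sX_1$. Lemma~\ref{lem:thin}(i) then gives $f(\sX)\succeq\Bin(\lfloor f(\sO)\rfloor,1-1/e)$.

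\subsection{Rounding to a Single Set}
Theorem~\ref{thm:poisson} concerns one task and a random set. We now turn it into a statement about one set and a random task. Fix $\beta\ge1$ and $0<\alpha<1-e^{-\beta}$. Choose rationals $p\in(\alpha,1-e^{-\beta})$ and $\epsilon\in(0,1/4)$ such that
\[
p':=p-2\epsilon\ge(1+\epsilon)^3\alpha.
\]
Let $T=-\log(1-p)$, so that $T<\beta$. Choose an integer $b\ge1/\epsilon$ with
\begin{equation}\label{eq:b}
\sum_{m\ge b}(m+1/\epsilon)\,e^{-2\epsilon^2m}\le1/8,
\end{equation}
and put $\xi=\epsilon(1-p)^b$ and $\eta=\xi^2/(16b)$. These constants depend only on $\alpha$ and $\beta$.

Let $x\in[0,1]^{\sN}$ satisfy $\sum_ex_e\le K$, and let $z\in[0,K]^n$. Put $\bar z_i=z_i$ if $z_i<b$, and $\bar z_i=\lfloor z_i\rfloor$ otherwise. Then $\bar z_i\ge z_i/(1+\epsilon)$. For the tasks with small targets, define
\[
C=\{i:z_i<b\},\qquad Z=\sum_{i\in C}z_i,\qquad h_k(\sA)=\sum_{i\in C}\min\{f_i(\sA),k\}.
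\]

A \emph{trial} at $(x,z)$ starts with $\sH=\emptyset$. While there are $k\in[b]$ and $e\in\sN$ with $h_k(\sH)<Z$ and $\Delta_{h_k}(e\mid\sH)>\eta Z$, it adds $e$ to $\sH$. Thus $|\sH|\le b\lceil1/\eta\rceil$. It then samples $(\sX_t)_{t\le T}$ and sets $\sS=\sH\cup\sX_T$. The trial is \emph{conclusive} if some $\sX_t$ is violated for some $(f_i,x,z_i)$, or if
\begin{equation}\label{eq:success}
|\sS|\le\beta K\quad\text{and}\quad f_I(\sS)\succeq\Bin(\bar z_I,p').
\end{equation}
The sets $\sX_t$ can be generated from a Poisson number of independent draws proportional to $x$. There are at most $|\sN|+1$ of them, and the dominance in \eqref{eq:success} amounts to $K$ rational inequalities. A trial can therefore be run and checked in expected polynomial time.

\begin{lemma}\label{lem:round}
There is a constant $K_0=K_0(\alpha,\beta)$ such that, for $K\ge K_0$, every trial is conclusive with probability at least $\xi$.
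\end{lemma}
\begin{proof}
Let $\Viol$ be the event that some $\sX_t$ is violated for some task. We may assume $\Pr[\Viol]<\xi$. The dominance in \eqref{eq:success} says that
\begin{equation}\label{eq:goal}
\sum_i\min\{f_i(\sS),k\}\ge\sum_i\tau_k(\bar z_i,p')\qquad\text{for all integers }k\ge1.
\end{equation}
We prove \eqref{eq:goal} separately for the sum over each class $C_m=\{i:\bar z_i=m\}$ with $m\ge b$, and for the sum over $C$.
\begin{enumerate}[label=\bfseries(\roman*),leftmargin=*]
\item \emph{Large targets.} Fix a nonempty class $C_m$, and let $\kappa=(p-\epsilon)m$. The likelihood ratio of $\Bin(m,p)$ to $\Bin(m,p-\epsilon)$ is increasing. At points $j\le\kappa$ it is therefore at most $e^{-m\kl(p-\epsilon\|p)}$, which is at most $e^{-2\epsilon^2m}$ by Pinsker's inequality.

Let $\delta_k$ be the average of $(k-f_i(\sS))_+$ over $i\in C_m$. For real $k\le\kappa$, Theorem~\ref{thm:poisson} and $z_i\ge m$ give
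\[
\E[\delta_k\mathbf 1_{\Viol^c}]\le\E(k-\Bin(m,p))_+\le e^{-2\epsilon^2m}\,\E(k-\Bin(m,p'))_+.
\]
Consider the conditions
\[
\delta_k\le\E(k-\Bin(m,p'))_+\ \text{ for all integers }1\le k\le\kappa,\qquad\delta_\kappa\le\epsilon m.
\]
By Markov's inequality, the probability that $\Viol$ does not occur and one of these conditions fails is at most $(m+1/\epsilon)e^{-2\epsilon^2m}$. By \eqref{eq:b}, these probabilities sum to at most $1/8$ over all classes.

The first condition is \eqref{eq:goal} on $C_m$ for $k\le\kappa$. For $k>\kappa$, the second shows that the average of $\min\{f_i(\sS),k\}$ over $C_m$ is at least $\kappa-\epsilon m=p'm\ge\tau_k(m,p')$.

\item \emph{Small targets.} We may assume $Z>0$. Put $t_k=\sum_{i\in C}\tau_k(z_i,p')\le Z$. We need $h_k(\sS)\ge t_k$. It suffices to treat $k\in[b]$, since $t_k=t_b$ and $h_k\ge h_b$ for $k>b$. Theorem~\ref{thm:poisson} and Lemma~\ref{lem:thin}(iii) give
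\[
\mu:=\E h_k(\sS)\ge\sum_{i\in C}\tau_k(z_i,p)-Z\Pr[\Viol]\ge t_k+2\xi Z-\xi Z=t_k+\xi Z.
\]
If $h_k(\sH)\ge Z$, then $h_k(\sS)\ge t_k$ always. Otherwise, the monotone submodular function $g(\sA)=h_k(\sH\cup\sA)$ has marginal returns at most $\eta Z$. The Efron--Stein inequality and submodularity give
\[
\operatorname{Var}g(\sX_T)\le\E\sum_{e\in\sX_T}\big(g(\sX_T)-g(\sX_T\setminus\{e\})\big)^2\le\eta Z\mu.
\]
We have $Z\le(\mu-t_k)/\xi$ and $\mu\le Z+(\mu-t_k)\le2(\mu-t_k)/\xi$. Chebyshev's inequality therefore yields $\Pr[h_k(\sS)<t_k]\le2\eta/\xi^2=1/(8b)$. The total over $k\in[b]$ is at most $1/8$.

\item \emph{Budget.} The mean and variance of $|\sX_T|$ are at most $TK$. Since $T<\beta$ and $|\sH|$ is bounded by a constant, Chebyshev's inequality gives $\Pr[|\sS|>\beta K]\le1/8$ for all $K$ beyond some constant $K_0$.
\end{enumerate}
The trial is thus conclusive with probability at least $5/8\ge\xi$.
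\end{proof}

\subsection{Enumeration of Profiles}
The profile of the comparison set $\sO$ is unknown. The next lemma covers all possibilities by polynomially many convex sets.

\begin{lemma}\label{lem:net}
For fixed $\epsilon$, one can list in time polynomial in $n$ and $K$ a family of polytopes $\sZ\subseteq[0,K]^n$ with the following properties. Each has inequalities of polynomial bit length that can be separated in polynomial time. Every $v\in\{0,\dots,K\}^n$ lies in some $\sZ$ all of whose points $z$ satisfy $z_I\succeq(1+\epsilon)^{-2}v_I$.
\end{lemma}
\begin{proof}
For real $r\in[0,n]$, let
\[
L_z(r)=\min\Big\{\sum_iw_iz_i:\ w\in[0,1]^n,\ \sum_iw_i=r\Big\},
\]
and extend $L_z$ with slope $K$ beyond $n$. This function is convex and nondecreasing in $r$. At $r\in[n]$ it is the sum of the $r$ smallest coordinates of $z$. By the weak majorization theorem \cite{MOA}, $L_z\ge L_{z'}$ on $[n]$ implies $z_I\succeq z'_I$.

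Let $\ell_j=(1+\epsilon)^{j-1}$ for $j\ge0$, and let $J$ be the least index with $\ell_J\ge nK$. Given $v$, define $r_j$ by $L_v(r_j)=\ell_j$, and put $g_j=r_{j+1}-r_j$. The positive slopes of $L_v$ lie in $[1,K]$ and are nondecreasing, so
\begin{equation}\label{eq:gaps}
\epsilon\ell_j/K\le g_j\le\epsilon\ell_j,\qquad g_{j+1}\le(1+\epsilon)g_j.
\end{equation}
Let $\omega_j$ be the integer power of two with $\omega_j\le g_j<2\omega_j$. Let $\hat r_j$ be the least multiple of $\omega_j$ that is at least $r_j$. Then $r_j\le\hat r_j<r_{j+1}$. Define
\[
\sZ=\{z\in[0,K]^n:\ L_z(\hat r_j)\ge\ell_j\text{ for }0\le j\le J\}.
\]
This polytope contains $v$ and can be separated by sorting. Let $z\in\sZ$, and let $r\in[n]$ satisfy $L_v(r)>0$. Then $1\le L_v(r)\le nK$, so $\ell_{j+1}\le L_v(r)<\ell_{j+2}$ for some $0\le j<J$. Hence $r\ge r_{j+1}>\hat r_j$, and $L_z(r)\ge\ell_j\ge(1+\epsilon)^{-2}L_v(r)$. This proves the required dominance.

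It remains to enumerate the sequences $(\hat r_j)_{j\le J}$ without knowing $v$. By \eqref{eq:gaps}, $\omega_{j+1}\le2\omega_j$. So the integers $j-\log_2\omega_j$ are nondecreasing, and they lie in a range of length $O(J+\log(nK/\epsilon))$. This leaves $2^{O(J+\log(nK/\epsilon))}$ sequences $(\omega_j)$.

Fix one of them. Since $\hat r_0<r_1\le n+1$, there are at most $1+(n+1)/\omega_0$ choices for $\hat r_0$. Since $0<\hat r_{j+1}-\hat r_j<g_j+\omega_{j+1}<4\omega_j$, there are at most $4\omega_j/\omega_{j+1}$ choices for $\hat r_{j+1}$ given $\hat r_j$. The product of the latter bounds telescopes to $4^J\omega_0/\omega_J$. As $J=O(\epsilon^{-1}\log(2nK))$, the total is polynomial.
\end{proof}

\subsection{The Algorithm and Its Optimality}
For each $\sZ$, let $\sK(\sZ)$ be the polytope of pairs $(x,z)$ that satisfy the \emph{explicit constraints} $x\in[0,1]^{\sN}$, $\sum_ex_e\le K$ and $z\in\sZ$, and for which no set is violated for any $(f_i,x,z_i)$. Algorithm~\ref{alg} never decides membership in $\sK(\sZ)$. It rounds each proposed point until it obtains either a cut or a good set.

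\begin{algorithm}[t]
\caption{\textsc{Round or Cut with Thinning}}\label{alg}
\textbf{Input:} Tasks $f_1,\dots,f_n$, cardinality bound $K$, constants $\alpha,\beta$\\
\textbf{Output:} List $\mathcal L$ of sets
\begin{algorithmic}[1]
\STATE If $K<K_0$, return all sets of size at most $K$. Otherwise, set $\mathcal L\leftarrow\emptyset$.
\FOR{each polytope $\sZ$ of Lemma~\ref{lem:net}}
\WHILE{the ellipsoid method for $\sK(\sZ)$ queries or outputs a point $(x,z)$}
\IF{$(x,z)$ violates an explicit constraint}
\STATE Pass that constraint to the ellipsoid method.
\ELSE
\STATE Repeat the trial at $(x,z)$ until it is conclusive.
\STATE If \eqref{eq:success} holds, add $\sS$ to $\mathcal L$ and move to the next $\sZ$.
\STATE Otherwise, pass the failed inequality \eqref{eq:W} or \eqref{eq:M} to the ellipsoid method.
\ENDIF
\ENDWHILE
\ENDFOR
\STATE \textbf{return} $\mathcal L$
\end{algorithmic}
\end{algorithm}

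\begin{theorem}[Thinning is attainable]\label{thm:main}
Fix a rational $\beta\ge1$ and $0<\alpha<1-e^{-\beta}$. Algorithm~\ref{alg} runs in expected polynomial time and returns a list $\mathcal L$ of sets of size at most $\beta K$. With probability one, for every $\sO$ with $|\sO|\le K$, some $\sS\in\mathcal L$ satisfies
\[
f_I(\sS)\succeq\Bin(\lfloor f_I(\sO)\rfloor,\alpha).
\]
\end{theorem}
\begin{proof}
If $K<K_0$, take $\sS=\sO$. Otherwise, every answer given to the ellipsoid method is a defining inequality of $\sK(\sZ)$ that the query violates. By Theorem~\ref{thm:ell}, each run has polynomially many queries. By Lemma~\ref{lem:round}, each query takes at most $1/\xi$ trials in expectation. A run ends without adding a set only if $\sK(\sZ)$ is empty.

Given $\sO$, let $v_i=\lfloor f_i(\sO)\rfloor\le K$, and take the polytope $\sZ$ that Lemma~\ref{lem:net} assigns to $v$. By Lemma~\ref{lem:valid}, $(\mathbf 1_{\sO},v)\in\sK(\sZ)$. This run therefore adds a set $\sS$ satisfying \eqref{eq:success} for some $z\in\sZ$. With $\gamma=(1+\epsilon)^{-3}$, we have $\bar z_I\succeq\gamma v_I$. Lemma~\ref{lem:thin}(i) and (ii) give
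\[
f_I(\sS)\succeq\Bin(\bar z_I,p')\succeq\Bin(\gamma v_I,p')\succeq\Bin(v_I,\gamma p')\succeq\Bin(v_I,\alpha).\qedhere
\]
\end{proof}

We now show that no profile admits a better guarantee. An \emph{integer profile} is a random variable that takes finitely many nonnegative integer values, with rational probabilities.

\begin{theorem}[Thinning is unavoidable]\label{thm:hard}
Fix $\beta\ge1$, $\alpha\in(1-e^{-\beta},1)$ and an integer profile $V\not\equiv0$. Even for explicitly given integer-valued coverage tasks, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item \textsc{Yes}: for some $\sO$ with $|\sO|\le K$, the profile $f_I(\sO)$ has the law of $V$.
\item \textsc{No}: for every $\sS$ with $|\sS|\le\beta K$ and every $t$, $\Pr[f_I(\sS)\ge t]\le\Pr[\Bin(V,\alpha)\ge t]$.
\end{itemize}
\end{theorem}
\begin{proof}
Write $V$ as a uniform entry of a list $v_1,\dots,v_d$, and let $M=\max_jv_j$. Choose $\eta>0$ and an integer $N>M$ with $(1-e^{-\beta}+2\eta)N/(N-M)\le\alpha$. Take $N$ disjoint copies of an instance $(U,\mathcal F,k)$ of Theorem~\ref{thm:feige}. Let $\sN=[N]\times\mathcal F$ and $K=Nk$.

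Create one task for each choice of an index $j\in[d]$, a sequence of distinct copies $w_1,\dots,w_M$, and points $u_1,\dots,u_M\in U$. Its value on $\sS$ is the number of $l\le v_j$ such that $\sS$ covers $u_l$ in copy $w_l$. There are polynomially many tasks. Their marginal returns are at most $1$, because the copies are distinct.

In the \textsc{Yes} case, a cover of every copy has profile $V$. In the \textsc{No} case, let $|\sS|\le\beta K$, and let $c_w$ be the fraction of copy $w$ that $\sS$ covers. By concavity of $1-e^{-t}$, we have $\sum_wc_w\le N(1-e^{-\beta}+2\eta)$. Reveal a uniform task by first revealing $j$ and then the pairs $(w_l,u_l)$ in order. Given the past, each pair is covered with probability at most $\sum_wc_w/(N-M)\le\alpha$. The value of the task is thus stochastically dominated by $\Bin(v_j,\alpha)$.
\end{proof}

\section{Application to Localized Distributional Robustness}
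For any robust value $\rho$, define its \emph{thinning curve}
\[
\Gamma_\alpha(y)=\inf\{\rho(\Bin(V,\alpha)):\ V\text{ an integer profile with }\rho(V)\ge y\}.
\]

\begin{corollary}\label{cor:curve}
Consider instances with $\max_{|\sO|\le K}\rho(f_I(\sO))\ge y>0$.
\textbf{(i)} If $\alpha<1-e^{-\beta}$, the list $\mathcal L$ contains a set of robust value at least $\Gamma_\alpha(y-1)$. For integer-valued tasks, the value is at least $\Gamma_\alpha(y)$.
\textbf{(ii)} Fix $y$, $\alpha\in(1-e^{-\beta},1)$ and $y'>\Gamma_\alpha(y)$. Finding a set of size at most $\beta K$ and robust value at least $y'$ is NP-hard, even for integer-valued tasks.
\end{corollary}
\begin{proof}
\textbf{(i)} Combine Theorem~\ref{thm:main} and Lemma~\ref{lem:dpi} with $\rho(\lfloor X\rfloor)\ge\rho(X)-1$.
\textbf{(ii)} Apply Theorem~\ref{thm:hard} to a profile $V$ with $\rho(V)\ge y$ and $\rho(\Bin(V,\alpha))<y'$. By Lemma~\ref{lem:dpi}, a set of value at least $y'$ violates one of the inequalities of the \textsc{No} case. This can be checked in polynomial time.
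\end{proof}

We next evaluate the curve for the hard-constrained formulation \eqref{eq:ball}. Define
\[
\sigma(q)=\sup\{\theta:\ D(\Ber(\theta)\|\Ber(q'))\le R\text{ for some }0<q'\le q\},\qquad\sigma=\lim_{q\downarrow0}\sigma(q).
\]

\begin{theorem}\label{thm:limit}
Let $\rho$ be the robust value of \eqref{eq:ball}, and let $\alpha\in(0,1)$.
\textbf{(i)} For every distance that obeys data processing, $\lim_{y\to\infty}\Gamma_\alpha(y)/y=(1-\sigma)\alpha$.
\textbf{(ii)} For relative entropy and $y>0$, we have $\Gamma_\alpha(y)\ge y\cdot\min\{a\ge0:\kl(a\|\alpha)\le R/y\}$, with equality when $y$ is an integer.
\end{theorem}
\begin{proof}
\textbf{(i)} For the upper bound, let $V\equiv v=\lceil y\rceil$, and let $Q$ be the law of $\Bin(v,\alpha)$. Take $q\le(1-\alpha)^v$ and $\theta$ with $D(\Ber(\theta)\|\Ber(q))\le R$. Consider the channel that sends $1$ to the point mass $\delta_0$ and sends $0$ to $(Q-q\delta_0)/(1-q)$. It maps $\Ber(q)$ to $Q$. It therefore maps $\Ber(\theta)$ to a member of the ball, whose mean is $(1-\theta)\alpha v/(1-q)$. Letting $q\to0$ and $\theta\to\sigma$ gives $\Gamma_\alpha(y)\le(1-\sigma)\alpha\lceil y\rceil$.

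For the lower bound, fix $0<\zeta<\alpha/2$. Choose $v_0\ge1$ with $ve^{-2\zeta^2v}\le\zeta$ for all $v\ge v_0$. Let $\rho(V)\ge y\ge1$ and $Y=\Bin(V,\alpha)$. Splitting an atom if necessary, realize $(V,Y)$ on a finite space $(\Omega,Q)$ with an event $F$ of probability $\zeta$ and a number $u$ such that $V\le u$ on $F$ and $V\ge u$ off $F$. Let
\[
G=\{V\ge v_0,\ Y<(\alpha-\zeta)V\}\setminus F.
\]
Hoeffding's inequality gives $Q(G)\le\E_Q[V\mathbf 1_G]\le\zeta$.

Let $W$ move each point of $G$ to a sample of $Q(\cdot\mid F)$. Let it move each point of $F$ to a sample of $Q(\cdot\mid G)$ with probability $Q(G)/\zeta$, and make no other moves. Then $QW=Q$, so $W$ maps the ball into itself.

Take any $P$ in the ball. Put $\theta=P(F\cup G)$ and $A=\E_P[V\mathbf 1_{(F\cup G)^c}]$. Then $A\ge(1-\theta)u$, and data processing gives $\theta\le\sigma(2\zeta)$. Moreover,
\[
y\le\E_{PW}V\le A+\theta u+\E_Q[V\mathbf 1_G]/\zeta\le A+\theta u+1.
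\]
Multiplying by $1-\theta$ yields $A\ge(1-\theta)(y-1)$. Off $F\cup G$ we have $Y\ge(\alpha-\zeta)V-v_0$, so
\[
\E_PY\ge(\alpha-\zeta)(1-\sigma(2\zeta))(y-1)-v_0.
\]
This bound does not depend on $V$ or $P$. Divide by $y$, let $y\to\infty$, and then let $\zeta\to0$.

\textbf{(ii)} Let $\rho(V)\ge y$ and $Y=\Bin(V,\alpha)$, and let $P$ lie in the ball around the law of $(V,Y)$. Then $\bar v:=\E_PV\ge y$. Write $\E_P[Y\mid V=v]=a_vv$ and $\E_PY=\bar a\bar v$. Among laws of mean $a_vv$, the one closest to $\Bin(v,\alpha)$ in relative entropy is its exponential tilt $\Bin(v,a_v)$. The chain rule and convexity therefore give
\[
R\ge\E_P[V\kl(a_V\|\alpha)]\ge\bar v\kl(\bar a\|\alpha)\ge y\kl(\bar a\|\alpha).
\]
Since $\E_PY\ge\bar ay$, the bound follows. For integer $y$, equality is attained by $V\equiv y$ and $P=\Bin(y,a)$, where $a$ attains the minimum in the statement.
\end{proof}

Letting $q\to0$ in the two-point distances gives $\sigma=0$ for the first row of the table in the introduction. For the other rows it gives $\sigma=R/2$, $\sigma=1-e^{-R}$ and $\sigma=1-(1-R)^2$. Together with Corollary~\ref{cor:curve}, this proves the table.

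Part (ii) locates a sharp threshold, because $\kl(0\|1-e^{-\beta})=\beta$. Consider integer-valued tasks whose optimum is at least an integer $y$. A positive value can be guaranteed if $R<\beta y$, and guaranteeing one is NP-hard if $R>\beta y$.

The algorithmic guarantee also allows $R$ to grow with $n$. For $R=\log n$, the ball is the whole simplex, and \eqref{eq:ball} maximizes the worst task. With no extra budget, we obtain a constant ratio once the optimum exceeds $(1+\epsilon)\log n+1$. By comparison, the ratio in \cite[Thm.~4.2]{SM} becomes positive at about $10\log(2n)$.

\section{Application to Matroid Constraints}
For a single sum of concave utilities, neither Lemma~\ref{lem:round} nor Lemma~\ref{lem:net} is needed. Let $\phi_1,\dots,\phi_n$ be nondecreasing and concave with $\phi_i(0)=0$, with given rational values at the integers. Put $h(\sS)=\sum_i\phi_i(f_i(\sS))$. Arbitrary rational weights $Q_i$ can be absorbed into the $\phi_i$.

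\begin{theorem}\label{thm:matroid}
Let a matroid on $\sN$ and rationals $\Theta>0$ and $\epsilon\in(0,1/3)$ be given. Suppose some independent set $\sO$ satisfies $\sum_i\E\phi_i(\Bin(\lfloor f_i(\sO)\rfloor,1-1/e))\ge\Theta$. Then an independent set $\sS$ with $h(\sS)\ge(1-3\epsilon)\Theta$ can be found in expected time polynomial in the input size and $1/\epsilon$.
\end{theorem}
\begin{proof}
Replace each $\phi_i$ by its linear interpolation at the integers, which does not increase $h$. Delete the loops of the matroid, and let $N=|\sN|$. If some singleton has value at least $\Theta$, return it. Otherwise $h\le N\Theta$ by submodularity.

Choose a rational $p$ with $(1-\epsilon)(1-1/e)\le p\le1-1/e$, and let $\Psi(z)=\sum_i\E\phi_i(\Bin(z_i,p))$. By Lemma~\ref{lem:thin}(i), $\Psi$ is concave and piecewise linear. Run the ellipsoid method as before, with new explicit constraints: $x$ lies in the matroid polytope, $z\in[0,N]^n$, and $\Psi(z)\ge(1-\epsilon)\Theta$. Concavity gives $\E\phi_i(\Bin(j,\gamma))\ge\gamma\phi_i(j)$ for integers $j$. Hence the point $(\mathbf 1_{\sO},(\lfloor f_i(\sO)\rfloor)_i)$ is feasible.

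At a query that satisfies the explicit constraints, a trial does two things. It looks for a violated set along $(\sX_t)_{t\le1}$. It also applies randomized pipage rounding \cite{CCPV11} to $x$. This returns an independent set $\sS$ whose expected value is at least that of an independent sample with marginals $x$, so $\E h(\sS)\ge\E h(\sX_1)$.

Suppose that $\Pr[\Viol]\le\epsilon p/N$. Each $\phi_i$ is $\phi_i(1)$-Lipschitz. Also, $\Pr[\Bin(z_i,p)\ge1]\ge pz_i/N$, so $\sum_iz_i\phi_i(1)\le N\Psi(z)/p$. Theorem~\ref{thm:poisson} gives
\[
\E h(\sS)\ge\Psi(z)-\Pr[\Viol]\sum_iz_i\phi_i(1)\ge(1-\epsilon)\Psi(z)\ge(1-2\epsilon)\Theta.
\]
Since $h\le N\Theta$, we have $h(\sS)\ge(1-3\epsilon)\Theta$ with probability at least $\epsilon/N$. Thus every trial yields a cut or a solution with probability at least $\epsilon p/N$. The polytope is nonempty, so Theorem~\ref{thm:ell} shows that a solution is found after polynomially many cuts.
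\end{proof}

\section{Conclusion}
We showed that the cost of polynomial-time computation in multi-task subset selection is binomial thinning. Every integer profile can be matched, in the increasing concave order, after each of its units is erased with probability slightly above $1/e$. For no nonzero profile can this probability be lowered below $1/e$ without solving an NP-hard problem. This gave the approximation curves of the hard-constrained and regularized formulations for all distances that obey data processing, together with a closed form for the limiting ratio over a ball. We leave open the exact treatment of fractional units, the extension of Theorem~\ref{thm:main} to matroids, and whether the same guarantee can be reached at a cost close to that of greedy selection.

\end{document}
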